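# Exact Completeness Results for Input/Output Operations over Abstract Logics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Farjami proved soundness and completeness for a family of input/output operations over Boolean algebras and abstract logics, and treated further rules by adding them in layers. This article gives output operations for all eighteen systems obtained by adding any of WO, OR, AND, T and CT to SI, where AND is admitted only together with WO. Thirteen of the operations are complete over every abstract logic that has the meets or joins their rules mention. The other five are complete exactly when the underlying lattice is distributive, and their proof systems are undecidable over a computable non-distributive lattice. For distributive lattices, finite configurations of prime filters determine exactly how many rounds of CT and OR are needed. Among intermediate logics, Farjami's single round is complete exactly for the extensions of Gödel–Dummett logic. No fixed number of rounds suffices for intuitionistic logic.

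## 1. Introduction

Makinson and van der Torre [1] introduced input/output (I/O) logic and characterized four output operations over classical logic. Parent, Gabbay and van der Torre [2] carried three of them over to intuitionistic logic. The same authors later treated the simplest one over finite lattices and asked how to handle the others [3].

Farjami [4] proved completeness over arbitrary abstract logics for several systems without conjunction, the strongest being {SI, WO, OR} and {SI, WO, T}. Over Boolean algebras he reached larger systems by closing an operation under one rule after another, and he indicated that the same method applies to abstract logics. This article strengthens these results in three ways.

1. It gives output operations for all eighteen systems that contain SI and admit AND only with WO, and determines exactly where each operation is complete (Theorem 1). One case is the fourth intuitionistic operation.
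2. For each distributive lattice, it determines how many rounds of the layered method are needed to combine OR with CT (Theorem 2). For intermediate logics, each bound is equivalent to a single axiom (Theorem 3). The single round of [4] already fails for intuitionistic logic.
3. It identifies which of the eighteen systems remain decidable, for finite sets of norms, over every computable lattice (Theorem 4).

Section 2 presents the operations. Sections 3 and 4 study layers, and Section 5 studies decidability. Related work and conclusions follow in Sections 6 and 7. Appendix A contains the proofs for Section 2, Appendix B those for Sections 3 and 4, and Appendix C the proof for Section 5.

## 2. Permissive and obligatory norms: input/output operations

An abstract logic is an algebra with a closure operator $C$. Put $a\le b$ when $b\in C(\{a\})$. Equivalent elements are identified, which yields a poset $L$ and builds in replacement of equivalents (EQI and EQO in [4]). Throughout, $L$ is assumed to have binary joins when OR is used, and binary meets when AND or CT is used.

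A *normative system* is a set $N\subseteq L\times L$. For $V\subseteq L$, put $N(V)=\{x:(a,x)\in N\text{ for some }a\in V\}$.

**Definition 1 (Filters and saturated sets).** An upward-closed set $V$ is a *filter* if it is closed under binary meets. It is *saturated* if $a\vee b\in V$ implies $a\in V$ or $b\in V$. A saturated filter is *prime*. Ideals are dual to filters. Both $\emptyset$ and $L$ count as prime filters and as ideals. The upward closure of $X$ is $Up(X)$, and the least filter including $X$ is $Fg(X)$.

**Definition 2 (Proof system).** The rules are

$$
\text{SI}\ \frac{(a,x)\quad b\le a}{(b,x)}\qquad
\text{WO}\ \frac{(a,x)\quad x\le y}{(a,y)}\qquad
\text{OR}\ \frac{(a,x)\quad (b,x)}{(a\vee b,x)}
$$

$$
\text{AND}\ \frac{(a,x)\quad (a,y)}{(a,x\wedge y)}\qquad
\text{T}\ \frac{(a,x)\quad (x,y)}{(a,y)}\qquad
\text{CT}\ \frac{(a,x)\quad (a\wedge x,y)}{(a,y)}.
$$

A *system* is a set $R\subseteq\{\mathrm{WO,OR,AND,T,CT}\}$ that contains WO if it contains AND. Since SI and CT yield T, at most one of T and CT is listed. The closure of $N$ under SI and the rules of $R$ is $derive_R(N)$. A system is *mixed* if it contains OR together with AND or CT.

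There are eighteen systems, and five of them are mixed.

**Definition 3 (Semantics).** Let $Cl_R(X)$ be $Fg(X)$ if $R$ contains AND, $Up(X)$ if it contains WO but not AND, and $X$ otherwise. An upward-closed set $V$ is *admissible* for $R$ and $N$ if:

- $V$ is saturated, in case $R$ contains OR;
- $V$ is a filter, in case $R$ contains CT;
- $Cl_R(N(V))\subseteq V$, in case $R$ contains T or CT.

For $R\neq\{\mathrm{WO,OR,AND,T}\}$, define

$$
out_R(N,a)=\bigcap\{Cl_R(N(V)) : a\in V,\ V\text{ admissible}\}.\tag{1}
$$

A set $Z$ of pairs of prime filters is *$N$-dense* if every $(V,W)\in Z$ satisfies $N(V)\subseteq W$ and has some $U$ with $(V,U),(U,W)\in Z$. For $R=\{\mathrm{WO,OR,AND,T}\}$, define

$$
out_R(N,a)=\bigcap\{W : a\in V\text{ and }(V,W)\text{ belongs to an }N\text{-dense set}\}.\tag{2}
$$

Write $out_R(N)=\{(a,x):x\in out_R(N,a)\}$.

As in [4], an input set yields the union of the outputs of its members, so single inputs suffice. An operation is *complete over $L$* if it equals $derive_R(N)$ for every $N\subseteq L\times L$.

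**Theorem 1 (Soundness and completeness).** *For every system $R$, we have $derive_R(N)\subseteq out_R(N)$.*

*(a) If $R$ is not mixed, then $out_R$ is complete over every $L$ with the required meets or joins.*

*(b) If $R$ is mixed, then $out_R$ is complete over a lattice $L$ if and only if $L$ is distributive.*

The systems $\emptyset$, {WO}, {WO, OR} and {WO, T} give the operations $out_I$, $out_1$, $out_2$ and $out_3$ of [4]. The proof also covers the conjunctive reading of input sets used in [1, 2].

**Corollary 1 (Basic reusable output).** *Let $Cn$ be consequence in intuitionistic logic or any intermediate logic. The following are equivalent:*

- *for some finite conjunction $a$ of members of $A$, the pair $(a,x)$ is derivable from $N\cup\{(\top,\top)\}$ by SI, WO, AND, OR and CT;*
- *$x\in Cn(N(V))$ for every prime theory $V\supseteq A\cup N(V)$, the inconsistent theory included.*

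**Example 1.** Clause (2) cannot be replaced by (1). Take the Boolean algebra with atoms $a_1,a_2,a_3$, and let $N=\{(a_i,\neg a_i):i=1,2,3\}$. The pairs $(Up(a_i),Up(a_j))$ with $i\ne j$ form an $N$-dense set. Hence $(a_1,0)$ is not derivable in {WO, OR, AND, T}. But an admissible set containing $a_1$ contains $a_2\vee a_3$, hence a second atom, and hence the third. So (1) would output $0$.

## 3. Layered I/O operations over distributive lattices

In this section and the next, $R$ is one of the three systems containing both OR and CT.

**Definition 4 (Layered operations).** Let $\overline N$ be the closure of $N$ under SI, and under WO if $\mathrm{WO}\in R$. The *layers* $Or$, $Ct$ and, if $\mathrm{AND}\in R$, $And$ close a set of pairs under the single rule named. Put

$$
M_0=Or(\overline N),\qquad M_{j+1}=Or(Ct(M_j)).
$$

The *$k$-round operation* $out^{[k]}_R(N)$ is $M_k$. The *single-pass operation* is $Or(Ct(\overline N))$. In both cases $And$ is applied at the end if $\mathrm{AND}\in R$.

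The single-pass operation follows the order CT, OR, AND used in [4].

**Definition 5 (Comb).** A *$k$-comb* in $L$ consists of nonempty prime filters $S_0\subseteq\dots\subseteq S_k$ and $U_1,\dots,U_k$ such that

$$
S_{i-1}\subseteq U_i,\qquad S_i\not\subseteq U_i,\qquad U_i\not\subseteq S_k\qquad(1\le i\le k).
$$

Its *root* is $S_0$ and its *top* is $S_k$. Every $1$-comb is called *guarded*. For $k\ge2$, a $k$-comb is *guarded* if there are $y\in S_1\cap U_1$ and $u\notin S_k$ with $u\not\le y$.

**Theorem 2 (Completeness of layered operations).** *Let $L$ be a distributive lattice, let $R$ contain OR and CT, and let $k\ge1$. The following are equivalent.*

*(i) The operation $out_R^{[k]}$ is complete over $L$.*

*(ii) For every finite $N$, each pair in $derive_R(N)$ is obtained from $\overline N$ by some finite sequence of layers in which $Ct$ occurs at most $k$ times.*

*(iii) $L$ has no guarded $k$-comb, in case $\mathrm{WO}\in R$; or $L$ has no $k$-comb, in case $\mathrm{WO}\notin R$.*

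*Moreover, the single-pass operation is complete over $L$ if and only if $L$ has no $1$-comb.*

Having no $1$-comb means that the prime filters above any nonempty prime filter form a chain. Boolean algebras have this property, so the theorem includes the Boolean characterizations of these three systems stated in [4].

**Example 2.** In intuitionistic logic, let $N=\{(\top,p\vee q),(p,q),(q,r)\}$. Using SI freely, CT gives $(p,r)$, then OR gives $(p\vee q,r)$, and then CT gives $(\top,r)$. The construction in Appendix B shows that one $Ct$ layer cannot produce this pair. Classically one layer suffices, because the cases $p$ and $\neg p$ can be treated separately and joined at the end.

## 4. Layered I/O operations over intermediate logics

An intermediate logic is taken in countably infinitely many variables, and $L$ is its Lindenbaum algebra. Define

$$
\gamma_0=q,\qquad \gamma_{k+1}=(q\to p_{k+1})\vee(p_{k+1}\to\gamma_k).
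$$

Thus $\gamma_1$ is the axiom of Gödel–Dummett logic.

**Theorem 3.** *Let $\Lambda$ be a consistent intermediate logic, let $R$ contain OR and CT, and let $k\ge1$. Then $out_R^{[k]}$ is complete over $\Lambda$ if and only if $\gamma_k\in\Lambda$. Furthermore:*

*(a) the single-pass operation is complete exactly when $\Lambda$ extends Gödel–Dummett logic;*

*(b) for the logic of all Kripke frames whose chains have at most $n\ge1$ points, the least sufficient $k\ge1$ is $n$;*

*(c) no $k$ suffices for intuitionistic logic.*

By Theorem 1, operation (1) is complete for these three systems over all these logics.

## 5. I/O mechanism over computable lattices

A lattice is *computable* if its elements have a decidable set of codes on which order, meet and join are computable.

**Theorem 4.** *(a) Let $L$ be a computable lattice. If $R$ is not mixed, or if $L$ is distributive, then derivability from finite normative systems is decidable.*

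*(b) There are a computable lattice $L$ and a set $N$ of three norms such that $derive_R(N)$ is $\Sigma^0_1$-complete for each of the five mixed systems.*

So changing the semantics cannot remove distributivity from Theorem 1(b) while keeping output decidable for finite $N$ over computable lattices.

## 6. Related work

The form of operation (1), the use of maximal theories to prove completeness, and the study of the order of rules in derivations come from Makinson and van der Torre [1]. Saturated sets were used for intuitionistic logic in [2] and for abstract logics in [4]. The cases of Theorem 1 treated in [1–4] are included here for uniformity. Ciabattoni and Rozplokhas [5] give sequent calculi, semantics and complexity bounds over classical logic.

The closest later algebraic work is by De Domenico, Farjami, Manoorkar, Palmigiano, Panettiere and Wang [6, 7]. They define the four standard outputs over selfextensional logics as closures under rules, and characterize them by modal inequalities on slanted algebras. Their correspondence between T and $\Diamond a\le\Diamond\Diamond a$ is the modal counterpart of the density condition in (2). The operations in this article are defined directly from the given norms, and the exact range of their completeness is determined.

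Forbidden finite configurations of prime filters were studied by Ball and Pultr [8]. Their use to measure the depth of I/O derivations appears to be new. The alternation of meets and joins behind Theorem 4(b) is related to the iteration studied by Grätzer and Wehrung [9] for tensor products with the lattice $M_3$.

## 7. Conclusion

The results for the eighteen systems are summarized below.

| Systems | Operation | Range of completeness |
|---|---|---|
| thirteen unmixed | $out_R$ | all $L$ with the required meets or joins |
| five mixed | $out_R$ | exactly the distributive lattices |
| three with OR and CT | single pass | among distributive lattices, those without a $1$-comb |
| {OR, CT} | $k$ rounds | among distributive lattices, those without a $k$-comb |
| two with WO, OR and CT | $k$ rounds | among distributive lattices, those without a guarded $k$-comb |

Systems without SI, and systems with AND but without WO, have not been considered.

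## Appendix A

Write $D=derive_R(N)$ and $I_x=\{b:(b,x)\in D\}$. The set $I_x$ is downward closed, and it is an ideal if $\mathrm{OR}\in R$. Also, $x\notin D(V)$ if and only if $V\cap I_x=\emptyset$.

If $V$ is a filter, or if $\mathrm{AND}\notin R$, then

$$
Cl_R(N(V))\subseteq Cl_R(D(V))=D(V).\tag{3}
$$

For closure under meets, SI first moves two pairs to a common body in $V$, and AND is then applied.

The prime filter theorem is used in the following form. In a distributive lattice, a filter disjoint from an ideal extends to a prime filter disjoint from that ideal. By our conventions this also holds when either set is empty.

**Lemma 1.** *Let $R$ contain AND or CT, and let $L$ be distributive if $\mathrm{OR}\in R$. Every nonempty filter $F$ with $x\notin D(F)$ extends to a filter $V$ with $x\notin D(V)$ that is prime if $\mathrm{OR}\in R$ and satisfies $N(V)\subseteq V$ if $\mathrm{CT}\in R$.*

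*Proof.* By Zorn's lemma, take a filter $V\supseteq F$ maximal among those disjoint from $I_x$. For every $c\notin V$ there is then some $v\in V$ with $v\wedge c\in I_x$.

Suppose $\mathrm{OR}\in R$ and $b,c\notin V$. A common $v\in V$ has $v\wedge b,v\wedge c\in I_x$. By distributivity $v\wedge(b\vee c)\in I_x$, so $b\vee c\notin V$.

Suppose $\mathrm{CT}\in R$, $(b,y)\in N$, $b\in V$ and $y\notin V$. Take $v\in V$ with $v\wedge y\in I_x$. By SI, both $(v\wedge b,y)$ and $(v\wedge b\wedge y,x)$ lie in $D$. Then CT gives $v\wedge b\in I_x\cap V$, a contradiction. ∎

### Proof for Theorem 1

**Soundness.** For admissible $V$, consider the set of pairs $(a,x)$ such that $a\in V$ implies $x\in Cl_R(N(V))$. It includes $N$ and is closed under SI. It is also closed under each rule of $R$:

- WO and AND follow from the choice of $Cl_R$.
- OR follows from saturation.
- For T and CT, the first premise and $a\in V$ give $x\in V$. For CT we also get $a\wedge x\in V$. The second premise then applies.

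Intersecting over $V$ gives soundness of (1).

Operation (2) includes $N$ and validates SI, WO, AND and OR, because $V$ and $W$ are prime filters. For T, let $(a,x),(x,y)\in out_R(N)$, and let $(V,W)$ belong to an $N$-dense set with $a\in V$. An intermediate $U$ contains $x$, so $y\in W$.

**Completeness.** Assume that $L$ is distributive if $R$ is mixed. Let $(a,x)\notin D$. There are four cases.

*Case 1: $R$ contains neither AND nor CT.* The set $V=L\setminus I_x$ contains $a$, is upward closed, and is saturated if $\mathrm{OR}\in R$. If $\mathrm T\in R$, then $(b,y)\in N$ and $y\in I_x$ imply $b\in I_x$, so $N(V)\subseteq V$. Thus $V$ is admissible, and $x\notin Cl_R(N(V))$ by (3).

*Case 2: $R$ contains AND or CT, and T is not listed.* Lemma 1, applied to $Up(a)$, gives an admissible filter $V$ with $x\notin D(V)$. Apply (3).

*Case 3: $R=\{\mathrm{WO,AND,T}\}$.* Let $W=D(Up(a))$, a filter omitting $x$, and put $V=Up(a)\cup W$. By T, $N(V)\subseteq W$. Hence $Fg(N(V))\subseteq W\subseteq V$, so $V$ is admissible and $x\notin Fg(N(V))$.

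*Case 4: $R=\{\mathrm{WO,OR,AND,T}\}$.* Let $Z$ consist of the pairs $(V,W)$ of prime filters with $D(V)\subseteq W$. For such a pair, put

$$
J=\{b:(b,y)\in D\text{ for some }y\notin W\}.
$$

This is an ideal, by SI, WO, OR and the primeness of $W$. By T, it is disjoint from the filter $D(V)$. A prime filter $U\supseteq D(V)$ disjoint from $J$ has $(V,U),(U,W)\in Z$. Thus $Z$ is $N$-dense.

Lemma 1 gives a prime $V\ni a$ with $x\notin D(V)$. Extend $D(V)$ to a prime $W$ omitting $x$. Then $(V,W)\in Z$, so $x\notin out_R(N,a)$.

**Necessity of distributivity.** Let $R$ be mixed and $L$ non-distributive. Choose $a,b,c$ with

$$
d:=a\wedge(b\vee c)\ \not\le\ e:=(a\wedge b)\vee(a\wedge c),
$$

and let $N=\{(a,a),(b,b),(c,c),(e,e)\}$. The relation $\le$ includes $N$ and is closed under all six rules. Hence $(d,e)\notin D$.

Every saturated $V\ni d$ contains $a$ and one of $b,c$. If $\mathrm{AND}\in R$, this gives $e\in Fg(N(V))$. If $\mathrm{CT}\in R$ and $V$ is admissible, it gives $e\in V$, and so $e\in N(V)$. Under either (1) or (2), therefore, $e\in out_R(N,d)$. ∎

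### Proof for Corollary 1

Put $N'=N\cup\{(\top,\top)\}$. For a theory $V$ we have $Fg(N'(V))=Cn(N(V))$. A theory including $A$ contains all finite conjunctions from $A$, so one direction is soundness. For the other, apply Lemma 1 and (3) to $N'$ and $F=Cn(A)$. ∎

## Appendix B

Here $L$ is distributive and $R$ contains OR and CT.

The layers $Or$ and $Ct$ preserve closure under SI, by induction on derivations. For OR, write $c\le a\vee b$ as $(c\wedge a)\vee(c\wedge b)$. For CT and $c\le a$, strengthen the premises to $(c,x)$ and $(c\wedge x,y)$.

**Lemma 2.** *Let $K$ be closed under SI and CT.*

*(a) If $(a,x_1),\dots,(a,x_n)$ and $(a\wedge x_1\wedge\dots\wedge x_n,y)$ lie in $K$, then $(a,y)\in K$.*

*(b) If $P$ is a nonempty filter and $F=Fg(P\cup K(P))$, then $K(F)=K(P)\subseteq F$.*

*Proof.* For (a), SI gives $(a\wedge x_1\wedge\dots\wedge x_{i-1},x_i)\in K$. So CT removes $x_n,\dots,x_1$ in turn.

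For (b), every element of $F$ lies above some $a\wedge x_1\wedge\dots\wedge x_n$ with $a\in P$ and all $(a,x_i)\in K$. A common $a$ exists by SI. Now apply SI and (a). ∎

**Lemma 3.** *Let $M$ be closed under SI and OR, and let $F$ be a filter with $y\notin M(F)$. Then $y\notin M(Q)$ for some $Q$ minimal among the prime filters including $F$.*

*Proof.* Separate $F$ from the ideal $\{b:(b,y)\in M\}$ by a prime filter. The intersection of a chain of prime filters is prime, so Zorn's lemma gives a minimal one inside it. ∎

### Proof for Theorem 2: combs obstruct completeness

Clearly (i) implies (ii). To show that (ii) implies (iii), two immediate preservation facts are used.

- **(P1)** If $S$ is prime and $W=Cl_R(W)$, then the condition $M(S)\subseteq W$ is preserved by $Or$, and by $And$ when $\mathrm{AND}\in R$.
- **(P2)** If $F$ is a filter and $W\subseteq F$, then the condition $M(F)\subseteq W$ is preserved by $Ct$.

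**The general construction.** Take a $k$-comb. If $\mathrm{WO}\in R$, assume for now that there are $y\in S_1\cap U_1$ and $u\notin S_k$ with $u\not\le y$.

Choose $p_0\in S_0$ and $p_i\in S_i\setminus U_i$. Taking meets, arrange that $p_0\ge p_1\ge\dots\ge p_k$. Then $p_i\notin U_l$ for $1\le l\le i$. Joining one element from each $U_i\setminus S_k$ gives some $q\in\bigcap_iU_i\setminus S_k$.

If $\mathrm{WO}\in R$, replace $q$ by $q\vee u$, so that $q\not\le y$. If $\mathrm{WO}\notin R$, put $y=p_0$. Let

$$
N=\{(p_{i-1},p_i\vee q):1\le i\le k\}\cup\{(p_k,q),(q,y)\}.
$$

The derived rule T gives $(p_k,y)$. From $(p_i,y)$, OR gives $(p_i\vee q,y)$, and T gives $(p_{i-1},y)$. Hence $(p_0,y)\in D$.

Put $W=Cl_R(N(S_k))$. Since $q\notin S_k$, the set $N(S_k)$ consists of $q$ and the elements $p_i\vee q$ for $i\ge1$. If $\mathrm{WO}\in R$, then $W\subseteq Up(q)$. Otherwise $W$ is disjoint from $S_0$. In both cases $y\notin W$.

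Put $F_l=S_l\cap U_l$ for $1\le l\le k$. The set $N(U_l)$ consists of $y$ and the elements $p_i\vee q$ for $1\le i\le l$, all of which lie in $F_l$. So $U_l$ is admissible, and soundness gives $D(U_l)\subseteq F_l$.

We claim that a relation $M$ obtained from $\overline N$ by a sequence with $j\le k$ occurrences of $Ct$ satisfies

$$
M(S_{k-j})\subseteq W.
$$

This holds for $\overline N$, and (P1) handles $Or$ and $And$. For $Ct$, suppose $M(S_l)\subseteq W$ with $l\ge1$. Since $M\subseteq D$, we have $M(F_l)\subseteq W\cap F_l$. By (P2), the same holds for $Ct(M)$. As $S_{l-1}\subseteq F_l$, the claim follows.

Thus no such sequence produces $(p_0,y)$, and (ii) fails.

**The remaining case: $k=1$ and $\mathrm{WO}\in R$.** Choose $a\in S_0$, $s\in S_1\setminus U_1$ and $t\in U_1\setminus S_1$. Let

$$
N=\{(a,s\vee t),(s,t),(t,s)\}.
$$

The pairs $(s,s)$, $(s\vee t,s)$ and $(a,s)$ are derivable in turn.

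Before the $Ct$ layer, (P1) gives $M(S_1)\subseteq Up(t)$ and $M(U_1)\subseteq Up(s)$. For $F=S_1\cap U_1$, this yields $M(F)\subseteq Up(s\vee t)\subseteq F$. By (P2) and then (P1), $M(S_0)\subseteq Up(s\vee t)$ holds at every stage. Since $t\not\le s$, the pair $(a,s)$ is never produced.

### Proof for Theorem 2: incompleteness produces a comb

**Removing AND.** Let $D'$ be closed under SI, WO, OR and CT. Then $(a,x)\in And(D')$ exactly when $x=\bigwedge_ix_i$ for finitely many pairs $(a,x_i)\in D'$. This relation is clearly closed under SI and AND. It is also closed under the other three rules:

- For WO, $x\le y$ gives $y=\bigwedge_i(x_i\vee y)$.
- For OR, $x=\bigwedge_ix_i=\bigwedge_jx'_j$ gives $x=\bigwedge_{i,j}(x_i\vee x'_j)$.
- For CT, apply Lemma 2(a) to each conjunct of the second head.

It therefore suffices to prove that (iii) implies (i) when $\mathrm{AND}\notin R$. Assume this, and replace $N$ by $\overline N$.

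**Stable and late filters.** Call a prime filter $G$ *stable* if $N(G)\subseteq G$. By soundness,

$$
D(G)=N(G)\quad\text{for stable }G.\tag{4}
$$

Call a prime filter $P$ *$j$-late for $y$* if $y\in D(P)\setminus M_j(P)$. Such a filter is nonempty. It is not stable, since $N\subseteq M_j$.

If $(a,y)\in D\setminus M_k$, then Lemma 3 gives a prime filter containing $a$ that is $k$-late for $y$. So the next lemma completes the implication.

**Lemma 4.** *Let $P$ be $j$-late for $y$.*

*(a) There is a $j$-comb with root $P$ whose top $E$ satisfies $y\notin N(E)$.*

*(b) If $\mathrm{WO}\in R$ and $j\ge1$, then $L$ has a guarded $j$-comb.*

*Proof of (a).* Use induction on $j$. For $j=0$, take $P$ alone.

Let $P$ be $(j+1)$-late for $y$. Lemma 2(b), with $K=Ct(M_j)$, gives a filter $F\supseteq P$ such that

$$
M_j(F)\subseteq F\cap M_{j+1}(P).\tag{5}
$$

Let $\mathcal Q$ be the set of minimal prime filters including $F$.

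Consider a $j$-comb with root $Q\in\mathcal Q$ and top $E$. Call a prime filter $U\supseteq P$ a *tooth* for it if $Q\not\subseteq U$ and $U\not\subseteq E$. Adding $P$ and a tooth gives a $(j+1)$-comb with root $P$ and the same top. Distinct members of $\mathcal Q$ are incomparable, so:

> (∗) Every member of $\mathcal Q$ that is not included in $E$ is a tooth for this comb.

Next let $Q\in\mathcal Q$ and $z\in N(Q)\setminus Q$. Then $z\notin F$. By (5) and Lemma 3, $z\notin M_j(Q')$ for some $Q'\in\mathcal Q$. If $z\notin D(Q')$, apply Lemma 1. Otherwise $Q'$ is $j$-late for $z$, and the induction hypothesis applies. Thus one of the following holds for $(Q,z)$.

- **(A)** There is a stable $G\supseteq P$ with $z\notin N(G)$. In particular $Q\not\subseteq G$.
- **(B)** There is a $j$-comb with root in $\mathcal Q$ and top $E$ such that $z\notin N(E)$. In particular $Q\not\subseteq E$.

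By (5) and Lemma 3, some $Q_0\in\mathcal Q$ has $y\notin M_j(Q_0)$. Since $Q_0\supseteq P$, it is $j$-late for $y$. By induction it is the root of a $j$-comb $C_0$ with top $E_0$ and $y\notin N(E_0)$. As $Q_0$ is not stable, choose $z\in N(Q_0)\setminus Q_0$.

If (A) holds for $(Q_0,z)$, then $y\in D(G)=N(G)$. Hence $G\not\subseteq E_0$, and $G$ is a tooth for $C_0$.

If (B) holds, let $C_1$ be the resulting comb and $E_1$ its top. If $E_1\not\subseteq E_0$, then $E_1$ is a tooth for $C_0$. If $E_1\subseteq E_0$, then $y\notin N(E_1)$, and $Q_0$ is a tooth for $C_1$ by (∗). Each case gives the required comb.

*Proof of (b).* Every $1$-comb is guarded. So let $P$ be $(j+1)$-late for $y$ with $j\ge1$, and keep the notation above.

First observe that *a $j$-comb with two distinct teeth extends to a guarded $(j+1)$-comb*. Let its root be $Q$ and its top $E$, and name the teeth $U,U'$ so that $U\not\subseteq U'$. Since $Q\not\subseteq U'$ and $U'$ is prime, there is some $y'\in(Q\cap U)\setminus U'$. Any $u\in U'\setminus E$ satisfies $u\not\le y'$. So the extension by $U$ is guarded.

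Now choose $z\in N(Q_0)\setminus Q_0$ so that $y\le z$ whenever $y\notin Q_0$. This is possible by WO and primeness, on replacing $z$ by $z\vee y$.

*Case 1: some prime $G\supseteq P$ has $y\in G\cap N(G)$ and $z\notin N(G)$.* Then $G$ is a tooth for $C_0$. Also $y\in Q_0$, since otherwise $y\le z$ would give $z\in N(G)$. By (4), $E_0$ is not stable, so there is some $u\in N(E_0)\setminus E_0$. Since $y\notin N(E_0)$, WO gives $u\not\le y$. The extension of $C_0$ by $G$ is therefore guarded.

*Case 2: there is no such $G$.* Every stable $G\supseteq P$ has $y\in G\cap N(G)$, and this property passes to larger prime filters. Hence (A) fails for $(Q_0,z)$. So (B) gives a comb $C_1$ with root $Q_1\in\mathcal Q$ and top $E_1$, and $E_1$ includes no stable filter that includes $P$.

By (∗), $Q_0$ is a tooth for $C_1$. The filter $Q_1$ is not stable, so choose $z'\in N(Q_1)\setminus Q_1$.

If (A) holds for $(Q_1,z')$, its stable filter is a tooth for $C_1$. It differs from $Q_0$, which is not stable.

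If (B) holds, it gives a comb $C_2$ with top $E_2$, where $Q_1\not\subseteq E_2$. There are two possibilities.

- If $E_2\not\subseteq E_1$, then $E_2$ is a tooth for $C_1$. Since $j\ge1$, it properly includes the root of $C_2$. Hence $E_2\notin\mathcal Q$, and $E_2\ne Q_0$.
- If $E_2\subseteq E_1$, then neither $Q_0$ nor $Q_1$ is included in $E_2$. By (∗), both are teeth for $C_2$. They are distinct because $Q_0\not\subseteq E_1$.

In each case some comb has two distinct teeth. ∎

### Proof for Theorem 2: the single pass

If the single-pass operation is complete, then (ii) holds with $k=1$, so there is no $1$-comb.

Conversely, suppose there is no $1$-comb. As above, assume $\mathrm{AND}\notin R$ and $N=\overline N$. Put $K=Ct(N)$, and let $(a,y)\notin Or(K)$. Lemma 3 gives a prime $P\ni a$ with $y\notin K(P)$.

Take $F$ from Lemma 2(b). It is the intersection of the prime filters including it. These form a chain, so $F$ is prime. Moreover $N(F)\subseteq K(P)\subseteq F$. Hence $F$ is stable and $y\notin N(F)$. By (4), $(a,y)\notin D$. ∎

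### Proof for Theorem 3

In a Heyting algebra, a nonempty prime filter omits $b\to c$ if and only if it extends to a prime filter containing $b$ and omitting $c$. This standard fact shows that a Heyting algebra refutes $\gamma_k$ exactly when it has a $k$-comb, as follows.

Suppose $\gamma_k\ne1$ under some valuation, and take a nonempty prime $S_0$ omitting it. If $S_{i-1}$ omits $\gamma_{k-i+1}$, it has prime extensions $U_i$ and $S_i$ with

$$
q\in U_i,\qquad p_{k-i+1}\in S_i\setminus U_i,\qquad \gamma_{k-i}\notin S_i.
$$

Since $q\notin S_k$, these filters form a comb. Conversely, given a comb, interpret $q$ in $\bigcap_iU_i\setminus S_k$ and $p_{k-i+1}$ in $S_i\setminus U_i$. Downward induction on $i$ gives $\gamma_{k-i}\notin S_i$.

Let $L$ be the Lindenbaum algebra of $\Lambda$. If $\gamma_k\in\Lambda$, then $L$ has no $k$-comb, and Theorem 2 gives completeness.

If $\gamma_k\notin\Lambda$, then $L$ has a $k$-comb. The algebra $L\times\mathbf 2$ is countable and validates $\Lambda$, so there is a surjective homomorphism $f:L\to L\times\mathbf 2$. Taking inverse images under the first component of $f$ gives another $k$-comb in $L$. Elements $y,u$ with $f(y)=(1,0)$ and $f(u)=(0,1)$ show that it is guarded. Theorem 2 gives incompleteness.

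Part (a) follows from the case $k=1$ and the last statement of Theorem 2.

For (b) and (c), the argument of the second paragraph applies equally to points of Kripke frames. A frame refuting $\gamma_k$ therefore has a chain of $k+1$ points. On the other hand, take a chain $s_0<\dots<s_k$ and attach a new leaf above each of $s_0,\dots,s_{k-1}$. This tree refutes $\gamma_k$ and has no longer chain. ∎

## Appendix C

### Proof for Theorem 4: decidability

By Theorem 1, it suffices to decide whether $x\in out_R(N,a)$. Let $X$ consist of $a$, $x$ and the bodies and heads in $N$. Call $V\cap X$ the *trace* of $V$.

The sets $\emptyset$ and $X$ are traces of prime filters. Any other $Y\subseteq X$ is the trace of:

- an upward-closed set, exactly when no member of $Y$ is below a member of $X\setminus Y$;
- a filter, exactly when $\bigwedge Y$ is below no member of $X\setminus Y$;
- a saturated set, exactly when no member of $Y$ is below $\bigvee(X\setminus Y)$;
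- a prime filter, for distributive $L$, exactly when $\bigwedge Y\not\le\bigvee(X\setminus Y)$.

Prime filters are required only for mixed systems, so the relevant traces can be listed.

The finite set $N(V)$ depends only on the trace of $V$. In (1), the condition $Cl_R(N(V))\subseteq V$ is equivalent to $N(V)\subseteq V$, except when $R=\{\mathrm{WO,AND,T}\}$. In that case, a trace $Y$ of an upward-closed set is the trace of an admissible set exactly when $Fg(N(Y))\cap X\subseteq Y$. A witness is $Up(Y)\cup Fg(N(Y))$. Thus (1) can be decided by inspecting traces.

For (2), an $N$-dense set induces a set of pairs of traces satisfying the same two conditions. Conversely, such a set lifts to an $N$-dense set by choosing one prime filter for each trace. There are finitely many candidates. ∎

### Proof for Theorem 4: undecidability

**The lattice.** Fix a deterministic universal Turing machine, with its configurations written as words in the usual way. Let $\Omega$ be the regular set of configurations, and let $H_n$ be the set of those that halt within $n$ steps. Let $g(Y)$ be the set of configurations whose successor lies in $Y$.

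One step of the machine is a finite transduction. Hence $g(Y)$ is regular, and computable from $Y$, whenever $Y$ is regular. The set $H_0$ is regular, and $H_{n+1}=H_n\cup g(H_n)$.

Let $L$ consist of the triples $(X,Y,\sigma)$, with $X,Y\subseteq\Omega$ regular and $\sigma\subseteq\{1,2\}$, such that

$$
1\in\sigma\Rightarrow X\subseteq Y,\qquad
2\in\sigma\Rightarrow g(Y)\subseteq X,\qquad
\sigma=\{1,2\}\Rightarrow X=Y=\Omega.
$$

Order and meets are componentwise. To form a join, take the componentwise union $(X,Y,\sigma)$ and make one correction:

- if $\sigma=\{1\}$, add $X$ to $Y$;
- if $\sigma=\{2\}$, add $g(Y)$ to $X$;
- if $\sigma=\{1,2\}$, take the top element.

With regular sets coded by minimal automata, $L$ is a computable lattice. Put

$$
e_0=(\Omega,\Omega,\emptyset),\quad e_1=(\emptyset,\emptyset,\{1\}),\quad e_2=(\emptyset,\emptyset,\{2\}),\quad b=(H_0,H_0,\{1\}),
$$

and let $N=\{(e_0,e_0),(b,e_1),(e_2,e_2)\}$. Let $R$ be mixed. The set $D$ is computably enumerable, so it suffices to prove

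$$
\big((\{w\},\emptyset,\emptyset),e_1\big)\in D\iff\text{the machine halts from }w.
$$

**Halting implies derivability.** For $c\le e_0$, the pairs $(c,e_1)$ and $(c,e_2)$ are derivable from each other, given $N$. With CT, use $c\wedge e_i=0$ for $i=1,2$, and the pairs $(0,e_1),(0,e_2)$ supplied by SI. With AND and WO, use $(c,e_0)$ and $e_0\wedge e_i=0$.

Let $c_n=(H_n,H_n,\emptyset)$ and $d_n=(H_{n+1},H_n,\emptyset)$. By SI, $(c_0,e_1)$ and $(e_1,e_1)$ lie in $D$.

Suppose $(c_n,e_1)\in D$. Then $(c_n,e_2)\in D$. Since $d_n\le c_n\vee e_2$, OR and SI give $(d_n,e_2)\in D$, and hence $(d_n,e_1)\in D$. Since $c_{n+1}\le d_n\vee e_1$, they also give $(c_{n+1},e_1)\in D$. For $w\in H_n$, SI now yields the required pair.

**Derivability implies halting.** Call $(X,Y,\sigma)$ *small* if $X\cup Y\subseteq H_n$ for some $n$. The top element is not small, because some configuration never halts. So a monotone map $h:L\to L$ is defined by

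$$
h(X,Y,\sigma)=\begin{cases}(\emptyset,\emptyset,\sigma)&\text{if }(X,Y,\sigma)\text{ is small},\\(\Omega,\Omega,\sigma)&\text{otherwise.}\end{cases}
$$

The map $h$ preserves joins. If the last component of $c\vee d$ is $\{1,2\}$, both $h(c\vee d)$ and $h(c)\vee h(d)$ are the top element. Otherwise $c\vee d$ is small exactly when $c$ and $d$ are, because $g(H_n)\subseteq H_{n+1}$.

Also $h(c\wedge h(c))=h(c)$. Indeed, $c\wedge h(c)$ equals $h(c)$ when $c$ is small, and equals $c$ otherwise.

The relation $\{(c,x):h(c)\le x\}$ therefore includes $N$ and is closed under SI, WO, AND and OR. It is closed under CT, and hence T, because $h(c)\le x$ and $h(c\wedge x)\le y$ imply

$$
h(c)=h(c\wedge h(c))\le h(c\wedge x)\le y.
$$

So this relation includes $D$. If the machine does not halt from $w$, then $h(\{w\},\emptyset,\emptyset)=e_0\not\le e_1$, and the pair is not derivable. ∎
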